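# The Price of Non-retainable Arms in Infinitely Many-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinitely many-armed bandit problem with an unknown arm distribution, and ask how much the regret grows when abandoned arms are lost. For stochastic rewards, the answer is the logarithm of the number $N$ of candidate distributions. When the maximal value is known, any policy can be converted into one that never returns to an arm, and whose regret under each candidate is at most $O(\ln N)$ times the sum of the original regret and $\sqrt n$. This factor is optimal up to a constant. When the maximal value is unknown, the same holds up to factors logarithmic in the horizon $n$. No assumption is made on the tails of the distributions. We further show that limited retention does not remove the loss: even for Bernoulli arms, retaining $n^{1-\epsilon}$ arms can be polynomially worse than retaining all of them. For deterministic rewards, in contrast, the price is at most $e$ for all distributions at once.

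## 1 Introduction

We study a learning agent that draws arms from an unlimited pool and seeks to minimize its cumulative regret over $n$ steps. The arms are independent samples from a distribution, the *reservoir*, which the agent does not know. David and Shimkin [6] distinguished between *retainable* arms, which may be set aside and used later, and *non-retainable* arms, which are lost once the agent moves on. For deterministic rewards, and under a growth assumption on the tail of the reservoir, they obtained nearly optimal regret in both models. They asked about stochastic rewards, and about the case where only a limited number of arms can be retained.

Here we compare the two models directly. We start from an arbitrary policy with retainable arms, which may exploit any prior knowledge about the reservoir, and ask how closely its regret can be matched under each candidate reservoir. Our results are as follows.

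- **Stochastic rewards:** For $N$ candidate reservoirs with a known maximal value, the price of non-retainability is $\Theta(\ln N)$ in the worst case, after allowing an additive noise term of order at most $\sqrt n$ (Theorems 1 and 3). An unknown maximal value adds only factors logarithmic in $n$ (Theorem 4). For a smooth family with $d$ parameters, the price is $O(d\ln^2 n)$.
- **Limited retention:** A price of $\ln N/\mathrm{polylog}(n)$ can persist when $n^{1-\epsilon}$ arms are retained, and it can be polynomial in $n$ (Theorem 2).
- **Deterministic rewards:** The price is at most $e$, with no assumption on the reservoir (Theorem 5).

When the reservoir is known, retention is worth little. An optimal policy that never returns to an arm exists under discounting [2], and for minimizing the expected time to a success [14]. The asymptotically optimal policies of [4] and [5], which build on [3], also never return to an arm. However, the variant proposed in [5] for an unknown reservoir does return to old arms, as do the algorithms of [15]. The deterministic results of [6] were refined in [7]. To our knowledge, no general comparison of regret in the two models was available for unknown reservoirs.

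More broadly, limited arm memory has been studied for streaming bandits [1,9,11]. There the set of arms is finite, so a discarded arm may be irreplaceable, whereas our pool never changes. Sabato and Hess [13] studied the emulation of pool-based interactive algorithms on an i.i.d. stream. They showed that reproducing the output distribution exactly can require exponentially many samples. We only need to reproduce the regret.

Our conversion runs the given policy on a simulated pool in which a single arm is real. For a known reservoir, such a decomposition into single-arm stopping rules appears in [14]. To handle an unknown reservoir, we combine it with an inequality of Jayram [10] from communication complexity, and with the method of charging regret to Hellinger estimation error [8].

Section 2 presents the model, and Sect. 3 gives the lower bounds. Sections 4 and 5 give the conversions for a known and an unknown maximal value. Section 6 lists some remaining questions.

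## 2 Model Formulation

Fix a horizon $n\ge2$. An *arm* is a sequence $(X_1,\dots,X_n)\in[0,1]^n$, and its $t$-th pull returns $X_t$. New arms are drawn independently from a law $F$, the reservoir. At each step the agent pulls either a new arm or an arm that it holds. Each reservoir comes with a *maximal value* $\mu^*=\mu^*(F)\in[0,1]$, which satisfies $E[X_{t+1}\mid X_1,\dots,X_t]\le\mu^*$ almost surely for all $0\le t<n$.

The main example is a *stationary* reservoir. Here each arm receives a random reward law, whose mean is the *value* of the arm, and its rewards are i.i.d. from that law. Then $\mu^*$ is the essential supremum of the values. Bernoulli arms and deterministic arms are special cases. Our lower bounds use only stationary reservoirs, while Theorems 3 and 4 hold in the general model.

Let $r_t$ be the reward at step $t$, and let $\mu_t\le\mu^*$ be its conditional mean under $F$, given the history and the chosen arm.

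**Definition 1.** *The regret of a policy $\pi$ under $F$ is*
$$R(\pi,F)=E\sum_{t=1}^n(\mu^*-r_t)=E\sum_{t=1}^n(\mu^*-\mu_t).$$

We use the following notation.

- $\Pi_M$ is the set of randomized policies that hold at most $M$ arms at any time, including the arm being pulled. A dropped arm is lost, but all observations are remembered. Thus $\Pi_1$ corresponds to non-retainable arms and $\Pi_\infty$ to retainable arms.
- For a family $\mathcal F$ of reservoirs, $R_M(\mathcal F)=\inf_{\pi\in\Pi_M}\sup_{F\in\mathcal F}R(\pi,F)$.
- $V(\pi,F)=E\sum_t(r_t-\mu_t)^2$, and
$$R^+(\pi,F)=R(\pi,F)+\sqrt{V(\pi,F)}+1 .$$
- $c$ and $C$ denote positive absolute constants, which may change between occurrences.

*Remark 1.* Since $V\le n/4$, we always have $R^+\le R+2\sqrt n$. If $\mu^*=1$, as in [3,4], then $V\le E\sum_t\mu_t(1-\mu_t)\le R$, so that $R^+\le2R+2$.

## 3 Lower Bounds

### 3.1 Non-retainable Arms

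**Theorem 1.** *For every sufficiently large $N$ there are a horizon $n$ and a family $\mathcal F$ of at most $N$ stationary reservoirs, with a common maximal value, such that*
$$R_1(\mathcal F)\ge c\ln N\,\big(R_\infty(\mathcal F)+\sqrt n\big).$$

In the construction, information about the best arms is obtained by comparing two arms that carry the same tag. An agent with retainable arms can first find such a pair and then study it. Otherwise, the first arm must be studied before it is known to have a partner.

*Proof.* Let $D=2^k$ be the largest power of two with $2^{9D}\le N$. Put
$$d=2^{6D},\qquad n=\lfloor 10^{-4}Dd\rfloor,\qquad \zeta=1/D .$$
A reservoir is indexed by a leaf $\ell$ of the complete binary tree of depth $k$ and a vector $z\in\mathbb F_2^{8D}$. There are at most $N$ such pairs. Call a node *true* if it lies on the path from the root to $\ell$.

Each pull produces a message and an independent sign $\xi\in\{-1,1\}$. The reward is $\frac12+\xi\,a(\text{message})$, where $a$ is a fixed injection into $[\frac14,\frac12]$, so both are observed. A new arm is of one of two kinds, with equal probabilities.

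- A *clue* has a uniform non-root node $v$, a uniform tag $g\in\mathbb F_2^{8D}$, and a bit $y$. If $v$ is true then $y=\langle g,z\rangle$, and otherwise $y$ is a fair coin. Every message shows $(v,g)$. If $v$ has depth $j$, each message independently also shows $y$ with probability $2^j/d$.
- A *candidate* has a uniform leaf as its message. It also carries a hidden mark with probability $D^2/d$.

Signs are fair, except that marked candidates with leaf $\ell$ have $E\xi=\zeta/a(\ell)\le4\zeta$. These *best* arms have value $\frac12+\zeta$, and all other arms have value $\frac12$.

*Retainable arms.* To test a node $v$ of depth $j$, draw new arms until two clues at $v$ have the same tag, and pull both until their bits are shown. By the birthday bound, this takes $O(D2^{4D}+d/2^j)=O(d/2^j)$ expected steps. The bits always agree if $v$ is true, and otherwise they disagree with probability $\frac12$.

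Starting at the root, test the two children alternately until one shows a disagreement, and move to the other. Each level needs at most four tests on average. Hence $\ell$ is found in $O(d)$ expected steps.

Next, draw new arms, and pull each candidate with leaf $\ell$ until its running sum of $r_t-\frac12-\frac\zeta2$ falls below $-1/\zeta$. Such a candidate appears every $2D$ draws on average. By Wald's identity, an unmarked one is dropped after $O(D^2)$ expected pulls. For a marked one, Hoeffding's lemma shows that $\exp(-4\zeta\cdot\text{sum})$ is a supermartingale, so it is dropped with probability at most $e^{-4}$. On average $O(d/D^2)$ candidates are therefore tried. In total, $O(d)$ expected steps are spent on arms that are not best, and
$$R_\infty(\mathcal F)+\sqrt n=O(\zeta d).\tag{1}$$

*Non-retainable arms.* Fix a policy in $\Pi_1$, choose $(\ell,z)$ uniformly, and let $P$ be the resulting law. Let $P_1$ be the law when all signs are fair. Let $P_0$ be the law when, in addition, the bits of all clues are fair coins. Let $A$ be the event that candidates with leaf $\ell$ receive at most $10n/D$ pulls. Under $P_0$ the history is independent of $\ell$, so $P_0(A)\ge0.9$.

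Let $S$ be the span of the tags of those clues at true nodes whose bits have been shown. Under $P_1$, given $\ell$ and the history, $z$ is uniform on the solutions of the equations shown so far. Hence $\langle g,z\rangle$ is a fair coin for every $g\notin S$. Since only one arm is held, $S$ does not change between the drawing of a clue and the first showing of its bit. We can thus couple $\ell$ and the histories under $P_0$ and $P_1$ until a clue is drawn whose tag is in the current $S$.

Under $P_0$, a node of depth $j$ is true with probability $2^{-j}$, independently of the history. The expected number of bits shown at true nodes is therefore at most $n/d\le10^{-4}D$. As long as this number is at most $D$, each new tag lies in $S$ with probability at most $2^{-7D}$. The coupling fails with probability at most $10^{-4}+n2^{-7D}<0.1$, so $P_1(A)\ge0.8$.

Finally, compare $P_1$ and $P$, including all hidden variables, and stop just before a pull would violate $A$. Under $P_1$ the marks do not affect the history. Each pull of a marked candidate with leaf $\ell$ contributes at most $16\zeta^2$ to the Kullback–Leibler divergence. By the chain rule, the stopped laws satisfy
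$$\mathrm{KL}(P_1\|P)\le\frac{D^2}{d}\cdot\frac{10n}{D}\cdot16\zeta^2\le0.016 .$$
Pinsker's inequality gives $P(A)\ge0.7$. The average regret is thus at least $0.7\zeta n(1-10/D)\ge cD\zeta d$. Together with (1) and $D\ge c\ln N$, this proves the theorem. □

### 3.2 A Limited Number of Retainable Arms

In Theorem 1, $\ln N$ and $\ln n$ are of the same order. The next result allows $\ln N$ to be polynomial in $n$, and allows the agent to retain many arms.

**Theorem 2.** *Let $\rho$ be a sufficiently large integer, let $m\ge1$ be any integer, and put $M=\rho^3m$ and $N=\rho^{4\rho}$.*

*(a) For $n=\rho^8m$ there is a family $\mathcal F$ of at most $N$ stationary reservoirs, with a common maximal value, such that*
$$R_M(\mathcal F)\ge\frac{c\rho}{\ln^5n}\big(R_\infty(\mathcal F)+\sqrt n\big).$$

*(b) For $n=\rho^9m$ there are a family $\mathcal F$ of at most $N$ Bernoulli reservoirs and a policy $\pi\in\Pi_\infty$ such that every $\pi'\in\Pi_M$ satisfies, for some $F\in\mathcal F$,*
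$$R(\pi',F)\ge\frac{c\rho}{\ln^5n}\big(R(\pi,F)+\sqrt n\big).$$

Since $\rho\ge\ln N/\ln n$, these bounds match Theorems 3 and 4 up to factors logarithmic in $n$. For $0<\epsilon\le\frac23$, taking $\rho\approx n^{\epsilon/6}$ shows that an agent with $n^{1-\epsilon}$ retained arms can lose a factor $n^{\epsilon/6-o(1)}$.

The construction is a form of pointer chasing (see [12]). Let $K$ be the power of two in $[10\rho^3,20\rho^3)$, and put
$$\kappa=\log_2K,\qquad \eta=\frac1{16\kappa K},\qquad T=\rho^8m,\qquad u=\frac{\rho}{100T}.$$
For each *label* $\ell\in\{0,\dots,K-1\}$, let $a_\ell=\frac14+\frac{\ell}{4K}$ and $I_\ell=[a_\ell,a_\ell+\frac1{8K}]$. A reservoir is indexed by a *path* of distinct labels $x_1=0,x_2,\dots,x_\rho$ and a final bit $x_{\rho+1}=z$. There are at most $2K^\rho\le N$ choices. Each arm has a hidden parameter $\theta$, drawn as follows.

- With probability $Kmu\le\frac14$ the arm is *labelled*. It independently receives a uniform label $\ell$, a uniform index $i\in\{1,\dots,\kappa\}$, and a mark with probability $1/m$, all hidden. A marked arm with label $x_j$, $j\le\rho$, is a *$j$-link*. It has $\theta=a_\ell+\eta(2i-y)\in I_\ell$, where $y$ is the $i$-th binary digit of $x_{j+1}$. Every other labelled arm has $\theta=a_\ell$.
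- With probability $\frac14$ the arm has $\theta=\frac34$. With the remaining probability it has $\theta=0$.

Thus a new arm is a $j$-link with probability $u$. Each pull generates a Bernoulli($\theta$) variable $Y$.

For family (a), take $z=0$ and $\zeta=1/(4K)$. The reward is $\frac12+\xi(1+Y)/4$, with an independent sign $\xi$. The sign is fair except for $\rho$-links, where $E\xi=4\zeta/(1+\theta)$. The $\rho$-links have value $\frac12+\zeta$, and all other arms have value $\frac12$.

For family (b), the reward is $Y$. When $z=1$, we also move probability $1/(10T)$ from $\theta=0$ to $\theta=1$.

Call a step a *search step* if it draws a new arm or pulls a labelled arm. We compare the real experiment with a *masked* one. It has a level $J$, initially $0$. At each step, after the arm is chosen and before it is pulled, $J$ is raised by one repeatedly, as long as $J<\rho$ and the agent holds a $(J+1)$-link. A $j$-link with $j>J$ is masked: it behaves like an unmarked arm with the same label.

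**Lemma 1.** *In either family, fix $z$, omit the modification that creates arms with $\theta=1$, and choose the path uniformly. Run a policy in $\Pi_M$, stopping it before search step $T+1$ if there is one. Then:*

*(i) In the masked experiment, for each $j$, masked $j$-links receive at most $2T/(Km)$ expected pulls.*

*(ii) The masked experiment reaches level $\rho$ with probability at most $1/80$.*

*(iii) The laws of the two experiments, including the hidden variables, differ by at most $1/20$ in total variation.*

*Proof.* Fix $1\le j<\rho$. Consider the masked experiment up to the moment when $J$ is raised to $j$, or up to its end if this never happens. This part is determined by $x_1,\dots,x_j$, the kinds and labels of the arms, the marks and indices of arms with labels $x_1,\dots,x_j$, and the randomness of the rewards and of the policy. Given these, $x_{j+1}$ is uniform on the $K-j\ge K/2$ remaining labels, and the other marks keep their prior law. Hence each arm drawn so far is a $(j+1)$-link with conditional probability at most $2/(Km)$.

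A masked $(j+1)$-link can be pulled only while $J<j$, since holding it when $J=j$ raises the level. In particular, a masked $1$-link is never pulled. There are at most $T$ pulls of labelled arms, which gives (i).

When $J$ is raised to $j$, the agent already holds a $(j+1)$-link with conditional probability at most $2M/(Km)\le\frac15$. Every raise not of this kind is caused by a new draw, which has probability at most $u$ of causing one. The final level therefore satisfies $EJ\le uT+\frac15EJ$. So $EJ\le\rho/80$, which gives (ii).

The two experiments differ only at pulls of masked links. Each such pull contributes at most $K^{-2}$ to the divergence through $Y$, and at most $K^{-2}$ through $\xi$. By (i) and the chain rule,
$$\mathrm{KL}(\text{masked}\,\|\,\text{real})\le\frac{4\rho T}{K^3m}\le0.004 .$$
Pinsker's inequality gives (iii). □

*Proof of Theorem 2.* We first describe the policy with retainable arms. Write $\Lambda=\ln n$. Draw $\lceil C\kappa\Lambda/u\rceil$ arms and keep them. For an arm pulled $t$ times, use the confidence interval for $\theta$ of half-width $\sqrt{2\Lambda/t}$ around the mean of its $Y$'s. By the Chernoff and Hoeffding bounds, the following hold with probability $1-O(1/n)$:

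- all confidence intervals are correct;
- each label occurs $O(\kappa m\Lambda)$ times;
- there is an arm with $\theta=\frac34$, and a $j$-link of index $i$ for every $(j,i)$.

Pull each arm $O(\Lambda)$ times to identify the unlabelled arms and their parameters. Then, for $j=1,\dots,\rho$, knowing $x_j$, pull each labelled arm until its interval either misses $I_{x_j}$ or is shorter than $\eta$. This determines $\theta$ for all arms with label $x_j$, and hence determines $x_{j+1}$. An arm with label $x_j$ needs $O(\Lambda\kappa^2K^2)$ pulls, and one with label $\ell\ne x_j$ needs $O(\Lambda K^2/(\ell-x_j)^2)$. The total number of steps is
$$O\big(\kappa\Lambda^2/u+\rho m\kappa^3\Lambda^2K^2\big)=O(\Lambda^5T/\rho).$$

(a) Here $n=T$. The policy finishes by pulling a $\rho$-link. Since $\sqrt n\le80\zeta T/\rho$, we obtain $R_\infty(\mathcal F)+\sqrt n=O(\zeta\Lambda^5T/\rho)$.

For a policy in $\Pi_M$, Lemma 1 and Markov's inequality show that $\rho$-links receive more than $T/2$ pulls with probability at most $\frac4K+\frac1{80}+\frac1{20}<0.1$. Hence $R_M(\mathcal F)\ge\zeta T/3$.

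(b) Here $n=\rho T$ and $\sqrt n\le T/\rho$. If the policy reads $z=0$, it finishes on an arm of value $\frac34$. If it reads $z=1$, it draws new arms and pulls each until its first zero, which adds at most $10T$ to the regret. So $R(\pi,F)+\sqrt n$ is $O(\Lambda^5T/\rho)$ when $z=0$, and $O(\Lambda^5T)$ when $z=1$.

Let $\pi'\in\Pi_M$. If its regret exceeds $T/40$ for some reservoir with $z=0$, we are done. Otherwise, since each search step has expected regret at least $\frac14$ when $z=0$, it makes at most $T$ search steps with probability at least $0.9$ in that case.

The masked experiments for $z=0$ and $z=1$ coincide until level $\rho$. By Lemma 1, when $z=1$ and the arms of value $1$ are omitted, $\pi'$ makes at most $T$ search steps with probability at least $0.9-\frac2{20}-\frac1{80}>0.78$. Restoring these arms changes the first $T$ draws with probability at most $0.1$. So with probability at least $0.68$ the policy never draws an arm of value $1$, and loses at least $\frac14$ per step. Its regret is then at least $n/6=\rho T/6$ for some reservoir with $z=1$. □

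## 4 Known Maximal Value

Fix a policy $\pi\in\Pi_\infty$ and a family $\mathcal F$ of $N$ reservoirs. We will run $\pi$ on mixtures of these reservoirs, for which it has no guarantee. We therefore stop it whenever its rewards stray too far from a target.

A *capped run* has an integer length $s\le n$, a cap $B\ge1$ and a target $\lambda\in[0,1]$. Run $\pi$ for at most $s$ steps, numbering the arms in the order they are drawn. Let $\tau_i$ be the number of pulls of arm $i$ so far, and let $Z_i$ be the sum of $\lambda-r_t$ over these pulls. Stop as soon as $\sum_iZ_i>B$ or $\sum_iZ_i^2>B^2$. The run is *complete* if it performs $s$ steps. Since $|\lambda-r_t|\le1$, at its end
$$\sum_i\tau_i\le s,\qquad\sum_iZ_i\le2B,\qquad\sum_iZ_i^2\le4B^2.\tag{2}$$
Let $P_G$ be the law of its transcript, including the random seed of $\pi$, when the reservoir is $G$.

**Algorithm 1 (Trial).**

1. Parameters: $(s,B,\lambda)$ and probability weights $w$ on $\mathcal F$.
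2. Set $G=\sum_{F'}w(F')F'$, and choose $i\in\{1,\dots,s\}$ uniformly.
3. Perform a capped run in which arm $i$, if drawn, is a real new arm, and all other arms are simulated independently from $G$.
4. Drop the real arm, and update $w$ by Bayes' rule from its observed rewards. (If they are impossible under $G$, leave $w$ unchanged.)

Only pulls of the real arm take time, so a sequence of trials defines a policy in $\Pi_1$.

**Algorithm 2 (KM – Known Maximal Value).**

1. Parameter: a target $\lambda$. Set $L=\ln N+2$ and $B=1$.
2. Reset $w$ to be uniform, and perform a *stage* of $\lceil80nL\rceil$ trials with parameters $(n,B,\lambda)$.
3. Double $B$ and return to 2.

The algorithm ends when $n$ real pulls have been made.

**Theorem 3.** *Suppose that all $N$ reservoirs in $\mathcal F$ have the same maximal value $\mu^*$. For every $\pi\in\Pi_\infty$, the KM Algorithm with $\lambda=\mu^*$ is a policy $\pi'\in\Pi_1$ such that*
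$$R(\pi',F)\le C\ln(2N)\,R^+(\pi,F)\qquad\text{for all }F\in\mathcal F.$$

In particular, $R_1(\mathcal F)\le C\ln(2N)(R_\infty(\mathcal F)+\sqrt n)$, which matches Theorem 1. Since the bound holds for each $F$, it also applies to the Bayes regret under any prior on $\mathcal F$.

The proof rests on three lemmas. Throughout, $F$ is the true reservoir, $\mu^*=\mu^*(F)$ and $b=R^+(\pi,F)$. Note that $1\le b\le3n$.

**Lemma 2.** *With probability at least $0.95$, a run of $\pi$ under $F$ has both of the following properties: $|\sum_{t\le s}(\mu^*-r_t)|\le40b$ for every $s\le n$, and its capped version is complete whenever $B\ge40b+s|\mu^*-\lambda|$.*

*Proof.* The terms $\mu^*-\mu_t$ are nonnegative, and their sum exceeds $40R(\pi,F)$ with probability at most $1/40$. Let $e_t$ be the unit coordinate vector of the arm pulled at step $t$. The martingales $\sum_t(\mu_t-r_t)$ and $\sum_t(\mu_t-r_t)e_t$ both have expected squared norm $V(\pi,F)$ at time $n$. By Doob's inequality, each ever exceeds $10\sqrt{V(\pi,F)}$ in norm with probability at most $1/100$.

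Outside these three events, all partial sums of $\mu^*-r_t$ and of $(\mu^*-r_t)e_t$ have norm at most $40b$. Replacing $\mu^*$ by $\lambda$ changes these norms by at most $s|\mu^*-\lambda|$ during the first $s$ steps. □

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is convex in $Q$, and the total variation distance is at most $H$. We will also use
$$|E_Pf-E_Qf|\le H(P,Q)\sqrt{2E_Pf^2+2E_Qf^2},\tag{3}$$
$$E_Pf\le2E_Qf+2aH^2(P,Q)\qquad\text{if }0\le f\le a.\tag{4}$$
The first follows from the Cauchy–Schwarz inequality, and the second from $p\le2q+2(\sqrt p-\sqrt q)^2$.

For a trial that simulates from $G$, let $Q_{F'}$ be the joint law of $i$ and the transcript when the real arm comes from $F'$. Put $h=H^2(Q_F,Q_G)$. The next lemma says that a trial behaves like an average step of $\pi$, up to an error controlled by $h$.

**Lemma 3.** *(a) $H^2(P_F,P_G)\le4sh$.*

*(b) The expected regret of the real pulls in the trial is at most $(7B+2s|\mu^*-\lambda|)(1/s+h)$.*

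*(c) If $P_F(\text{complete})\ge0.95$, the expected number of real pulls is at least $\frac15-3sh$.*

*Proof.* (a) This is the argument of [10]. For a set $A$ of arm indices, let $P_A$ be the law of the transcript when the arms in $A$ come from $F$ and the others from $G$. Its density $p_A$ with respect to $P_{(F+G)/2}$ is a product of one likelihood ratio for the observed rewards of each arm. Hence $p_Ap_{A'}=p_\emptyset\,p_{A\cup A'}$ for disjoint $A,A'$. The vectors $v_A=\sqrt{p_A}$ have unit norm, so with $\varphi(A)=\|v_A-v_\emptyset\|^2$ we get
$$\varphi(A\cup A')=\|v_A-v_{A'}\|^2 .$$
Consequently, for disjoint sets $A_1,\dots,A_k$,
$$\sum_{j<j'}\varphi(A_j\cup A_{j'})=\sum_{j<j'}\|v_{A_j}-v_{A_{j'}}\|^2\le k\sum_j\varphi(A_j).$$
For even $k$, a uniform perfect matching contains each pair with probability $1/(k-1)$. So the sets can be merged in pairs while multiplying $\sum_j\varphi(A_j)$ by at most $k/(k-1)$.

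Start from singletons, adding unused indices (for which $\varphi=0$) to make their number a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,
$$H^2(P_F,P_G)\le4\sum_{i\le s}\varphi(\{i\})=4sh .$$

(b) Write $Z=Z_i$ and $\tau=\tau_i$. Under $Q_G$ the index $i$ is independent of the transcript. Thus (2) gives
$$E_{Q_G}Z\le2B/s,\qquad E_{Q_G}Z^2\le4B^2/s,\qquad E_{Q_G}\tau\le1 .$$
By (4), $E_{Q_F}Z^2\le8B^2(1/s+h)$ and $E_{Q_F}\tau\le2s(1/s+h)$. By (3),
$$E_{Q_F}Z\le\frac{2B}s+B\sqrt{\frac{24h}{s}+16h^2}\le7B\Big(\frac1s+h\Big).$$
The regret of the trial is $E_{Q_F}[Z+(\mu^*-\lambda)\tau]$, which gives (b).

(c) By (4) and (a), $E_{Q_G}\tau\ge P_G(\text{complete})\ge0.475-4sh$. By (4) again, $E_{Q_F}\tau\ge\frac12E_{Q_G}\tau-sh\ge\frac15-3sh$. □

The last lemma is a standard bound for Bayes mixtures (see, e.g., [8]).

**Lemma 4.** *Let $F\in\mathcal F$. Consider a sequence of trials that starts from uniform weights, with parameters that may depend on earlier trials. Let $h_k$ be the value of $h$ in trial $k$, which is determined before that trial begins. Then for $x\ge0$,*
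$$P\Big(\sum_kh_k>\ln N+2x\Big)\le e^{-x},\qquad\text{and hence}\qquad E\sum_kh_k\le\ln N+2 .$$

*Proof.* Let $w_k$ be the weight of $F$ after $k$ trials. The law $Q_{F'}$ is linear in $F'$, so $Q_G$ is the predictive law of the trial, and $w_k/w_{k-1}=dQ_F/dQ_G$. Given the past, $\sqrt{w_{k-1}/w_k}$ therefore has mean $1-h_k/2\le e^{-h_k/2}$. It follows that $(Nw_k)^{-1/2}\exp(\frac12\sum_{j\le k}h_j)$ is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality and use $w_k\le1$. □

*Proof of Theorem 3.* For later use we allow any family and any target, and put $\delta=n|\mu^*-\lambda|$. Every pull has nonnegative conditional regret, so we may charge in full every stage that is begun. By Lemmas 3(b) and 4, a stage with cap $B$ has expected regret at most $82L(7B+2\delta)$.

Let $B_0$ be the least power of two with $B_0\ge40b+\delta$, and consider a stage with $B\ge B_0$. Let $\sigma$ be the first trial by whose end the stage has made at least $n$ real pulls, or its last trial if there is none. The first $\sigma$ trials make fewer than $2n$ pulls. Lemmas 2, 3(c) and 4 give
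$$2n\ge E\sum_{k\le\sigma}\Big(\frac15-3nh_k\Big)\ge\frac{E\sigma}5-3nL ,$$
so $E\sigma\le20nL$. By Markov's inequality, the stage exhausts the horizon with probability at least $\frac34$, whatever happened before it.

The stage with cap $2^jB_0$ is thus begun with probability at most $4^{-j}$. Summing over stages,
$$R(\pi',F)\le82L\big(21B_0+2\delta(\log_2B_0+2)\big)\le C\ln(2N)\,(b+\delta\ln n).\tag{5}$$
Taking $\delta=0$ proves the theorem. □

## 5 Unknown Maximal Value

### 5.1 Stochastic Rewards

We now allow $\mu^*(F)$ to vary over $\mathcal F$. By (5), it suffices to find a target within $O(b/n)$ of $\mu^*$. The average reward of $\pi$ over $n$ steps is such a target, but estimating it safely already requires a good target. We therefore estimate it over runs of increasing length.

**Algorithm 3 (UM – Unknown Maximal Value).**

1. Set $L=\ln N+2\ln n$ and $s=B=\lambda=1$, and let $w$ be uniform.
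2. Perform a stage of $\lceil400sL\rceil$ trials with parameters $(s,B,\lambda)$, without resetting $w$. Let $\hat P$ be the average of the laws $P_G$ over the mixtures $G$ used in these trials.
3. If $\hat P(\text{complete})<0.85$, double $B$ and return to 2.
4. Set $\lambda$ to a median of $\frac1s\sum_{t\le s}r_t$ under $\hat P(\cdot\mid\text{complete})$.
5. If $s<n$, set $s=\min(2s,n)$ and return to 2. Otherwise, run the KM Algorithm with target $\lambda$ for the remaining steps.

Computing $\hat P$ requires no real pulls. As before, the algorithm ends when $n$ real pulls have been made.

**Theorem 4.** *For every family $\mathcal F$ of $N$ reservoirs and every $\pi\in\Pi_\infty$, the UM Algorithm is a policy $\pi'\in\Pi_1$ such that*
$$R(\pi',F)\le C\ln n\,\ln(Nn)\,R^+(\pi,F)\qquad\text{for all }F\in\mathcal F.$$

*Proof.* Among the trials of step 2, call trial $k$ *regular* if $\sum_{j\le k}h_j\le L$. This is determined before the trial begins. By Lemma 4, an irregular trial occurs with probability at most $1/n$, so this event contributes at most $1$ to the regret.

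If all trials of a stage are regular, convexity and Lemma 3(a) give $H^2(P_F,\hat P)\le4sL/(400sL)=0.01$. The two laws then differ by at most $0.1$ in total variation.

We claim that, as long as all earlier trials are regular, each stage begins with
$$s|\mu^*-\lambda|\le80b\qquad\text{and}\qquad B\le240b.\tag{6}$$
This holds initially. If $B\ge120b$, Lemma 2 gives $P_F(\text{complete})\ge0.95$, so $\hat P(\text{complete})\ge0.85$ and $B$ is not doubled. This preserves the second inequality.

For the first, consider the event that the run is complete and its average reward differs from $\mu^*$ by more than $40b/s$. For any cap, Lemma 2 bounds its probability by $0.05$ under $P_F$, and hence by $0.15$ under $\hat P$. In step 4 this is less than half of $\hat P(\text{complete})$. The new target is therefore within $40b/s$ of $\mu^*$. Since $s$ at most doubles, (6) is preserved.

Every stage but the last increases $s$ or $B$, so regular trials occur in only $O(\ln n)$ stages. By Lemma 3(b) and (6), a regular trial has conditional expected regret at most $Cb(1/s+h_k)$. The terms $1/s$ sum to $O(L)$ in each stage, and the terms $h_k$ sum to at most $L$ overall. Regular trials thus contribute $O(bL\ln n)$.

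Finally, if all trials are regular, the KM Algorithm starts with $\delta\le40b$. By (5) it contributes $O(b\ln(2N)\ln n)$. □

**Corollary 1.** *Suppose that a possibly infinite family $\mathcal F$ can be partitioned into $N$ sets of total variation diameter at most $n^{-2}$. Then for every $\pi\in\Pi_\infty$ there is $\pi'\in\Pi_1$ such that*
$$R(\pi',F)\le C\ln n\,\ln(Nn)\,\big(R(\pi,F)+\sqrt n\big)\qquad\text{for all }F\in\mathcal F.$$

*Proof.* In each set choose a reservoir whose maximal value is within $1/n$ of the infimum over that set, and apply Theorem 4 to these representatives. Let $F'$ represent $F$, and put $\gamma=n(\mu^*(F)-\mu^*(F'))\ge-1$. At most $n$ arms are drawn, so the expected total reward of any policy differs by at most $1$ between $F$ and $F'$. Hence
$$R(\pi',F)\le R(\pi',F')+\gamma+1,\qquad 0\le R(\pi,F')\le R(\pi,F)-\gamma+1 .$$
The second relation gives $\gamma\le R(\pi,F)+1$ and $R(\pi,F')\le R(\pi,F)+2$. The claim follows from the first relation and Remark 1. □

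For a family that is Lipschitz in total variation in $d$ bounded parameters, $\ln N=O(d\ln n)$, and the price is $O(d\ln^2n)$. An example is Bernoulli arms with Beta-distributed values, whose two parameters range over a compact subset of $(0,\infty)^2$.

### 5.2 Deterministic Rewards

In the deterministic model of [6], a repeated pull gives no information and can be simulated for free. This removes the dependence on the family altogether.

**Algorithm 4 (DR – Deterministic Rewards).**

1. Simulate independent $n$-step runs of $\pi$, one after another. When $\pi$ draws an arm, draw a real arm and pull it once. Answer repeated pulls from memory.
2. Let $U_i$ be the largest value drawn in run $i$.
3. As soon as a run $i\ge2$ draws an arm of value at least $U_{i-1}$, pull this arm for all remaining steps.

**Theorem 5.** *For every $\pi\in\Pi_\infty$, the DR Algorithm is a policy $\pi'\in\Pi_1$ such that $R(\pi',F)\le e\,R(\pi,F)$ for every deterministic reservoir $F$.*

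Thus every regret bound for retainable deterministic arms, including those of [6,7], transfers to non-retainable arms with no further assumption.

*Proof.* Consider an infinite sequence of independent full runs. Let $S_i\ge0$ be the realized regret of run $i$, and let $I=\min\{i\ge2:U_i\ge U_{i-1}\}$. Then $I$ is a stopping time, and by symmetry $P(I>i)=P(U_1>\dots>U_i)\le1/i!$. Hence $EI\le e$.

The first pulls made by $\pi'$ are among the first pulls of runs $1,\dots,I$. Suppose that $\pi'$ reaches step 3, and that run $I-1$ drew $k$ arms. Then $\pi'$ makes at most $n-k$ repeated pulls, each with regret at most $\mu^*-U_{I-1}$. Run $I-1$ makes exactly $n-k$ repeated pulls, each with regret at least $\mu^*-U_{I-1}$. So the realized regret of $\pi'$ is at most $\sum_{i\le I}S_i$. By Wald's identity, this sum has expectation $EI\cdot R(\pi,F)\le e\,R(\pi,F)$. □

## 6 Conclusion

With deterministic rewards, retaining arms saves at most a constant factor in the regret. With stochastic rewards, the worst-case saving is proportional to the number of bits needed to specify the reservoir, up to the noise term and, for an unknown maximal value, factors logarithmic in $n$. Realizing this saving may require retaining more than $n^{1-\epsilon}$ arms.

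Several questions remain. We do not know the best constant in Theorem 5, or whether the factors of $\ln n$ in Theorem 4 are needed. The families in Sect. 3 are designed so that some arms carry information about others, and Theorem 2 does not determine the largest polynomial gap possible for Bernoulli arms. Finally, the KM and UM Algorithms maintain a posterior over the whole family. Computationally efficient and anytime versions would be of interest.
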